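# Scaling Betweenness Centrality on Undirected Unweighted Graphs: Diameter-Free Latency and Lower Bandwidth under Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact betweenness centrality (BC) is usually computed by a traversal from every vertex, which is expensive in communication. Consider a connected, undirected, unweighted graph with $n$ vertices, $m$ edges and diameter $d$, on $p$ processors with $\tilde O(cm/p)$ words each, where $1\le c\le p\le cm$. The Maximal Frontier algorithm of Solomonik, Besta, Vella and Hoefler needs $\tilde O\big(d\frac{n^2}{cm}(p/c)^{1/2}\big)$ messages and $O\big(\frac{n^2}{p}(p/c)^{1/2}\big)$ words per processor. We improve both bounds at once. For $c\le(n^2/m)^{5/6}$, our randomized algorithm needs $\tilde O\big(\frac{n^2}{cm}(p/c)^{4/9}\big)$ messages and $\tilde O\big(\frac{n^2}{p}(p/c)^{4/9}\big)$ words, whatever the diameter. The exponent $4/9$ drops to any fixed $\varepsilon>0$ when $p^{1-\delta}\le c\le(n^2/m)^{4/5}$, for a suitable $\delta=\delta(\varepsilon)>0$. As in the earlier analysis, a path count occupies one word and local computation is not charged.

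## 1 Introduction

A distributed graph algorithm pays for the data it moves and for the number of times it synchronizes. Both costs are hardest to control when memory is scarce and the graph contains long shortest paths.

We study these costs for betweenness centrality (BC), which scores a vertex by the shortest paths passing through it. Solomonik, Besta, Vella and Hoefler [1] express Brandes' algorithm [2] through sparse matrix products. Their Maximal Frontier algorithm (MFBC) keeps $c$ copies of the graph and handles $cm/n$ sources per batch. Every batch pays for the full diameter, and every frontier entry is sent to about $\sqrt{p/c}$ processors.

We present Staggered Window Betweenness Centrality (SWBC), which lowers both costs for connected, undirected, unweighted graphs. With latency $\alpha$, inverse bandwidth $\beta$, and $\tilde O(cm/p)$ words per processor, where $1\le c\le p\le cm$, its cost is with high probability

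$$\tilde O\Big(\alpha\cdot\frac{n^2}{cm}\Big(\frac pc\Big)^{4/9}+\beta\cdot\frac{n^2}{p}\Big(\frac pc\Big)^{4/9}\Big)\qquad\text{for } c\le (n^2/m)^{5/6}.$$

Up to polylogarithmic factors, this improves the MFBC bound by $d\,(p/c)^{1/18}$ in latency and by $(p/c)^{1/18}$ in bandwidth. Theorem 9 also gives a bound with an additive term for $c$ up to $n^2/m$, and replaces $4/9$ by $\varepsilon$ when $p^{1-\delta(\varepsilon)}\le c\le(n^2/m)^{4/5}$.

The starting observation is that a deep traversal has thin frontiers on average. We organize both of Brandes' passes so that the memory held for one source, *summed over all steps*, is $\tilde O(n)$ in expectation. A small vertex separator lets us cut each traversal into short windows that run concurrently. We then start the sources at random times. For any $T\le n$, this turns all the traversals into $\tilde O(T)$ products of a sparse matrix with a *dense* matrix of $\lceil n/T\rceil$ columns.

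This reduction removes the diameter from the latency. It also lets us apply a fast bilinear identity, which would fill in a sparse frontier but does no such harm to a dense operand. We use one that keeps the adjacency operand sparse, and this lowers the bandwidth.

## 2 Notation and Background

Table 1 lists the main symbols. We write $\tilde O$ to hide factors polylogarithmic in $n$. "With high probability" (w.h.p.) means with probability $1-n^{-C}$ for any fixed $C$.

| Symbol | Meaning |
|---|---|
| $n,m,d$ | numbers of vertices and edges; diameter |
| $A$ | 0/1 adjacency matrix |
| $\tau(s,t)$ | distance from $s$ to $t$ |
| $\bar\sigma(s,t)$ | number of shortest $s$–$t$ paths; $\bar\sigma(s,s)=1$ |
| $\sigma(s,t,v)$ | number of those paths with $v$ as an interior vertex |
| $p,c$ | number of processors; replication factor |
| $M,K,Q$ | $M=cm/p$, $\;K=n^2/(cm)$, $\;Q=p/c=m/M$ |

*Table 1: Main symbols.*

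### 2.1 Graph Notation

Throughout, $G=(V,E)$ is connected, undirected and unweighted, with $n\ge2$. The BC score of $v$ is
$$\lambda(v)=\sum_{s,t}\sigma(s,t,v)/\bar\sigma(s,t).$$
Write $v\preceq_s t$ if $\tau(s,v)+\tau(v,t)=\tau(s,t)$, and $v\prec_s t$ if in addition $v\ne t$. The relation $\preceq_s$ is a partial order. For $v\ne s$, the count $\sigma(s,t,v)$ equals $\bar\sigma(s,v)\bar\sigma(v,t)$ if $v\prec_s t$, and is zero otherwise.

A *multpath* [1] is a pair (length, multiplicity). The sum $\oplus$ keeps the shorter pair and adds multiplicities on a tie. The product adds lengths and multiplies multiplicities. The zero is $(\infty,0)$ and the unit is $(0,1)$.

### 2.2 Layered Traversals

Fix a source $s$. Its *layers* are $L_i=\{v:\tau(s,v)=i\}$ for $i\in\mathbb Z$, and $i$ is the *level* of their vertices. The *state* $S_i$ consists of $L_{i-1}$, $L_i$, and the values $\bar\sigma(s,\cdot)$ on $L_i$. States with $i\le0$ are trivial.

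For $i\ge0$, let $x$ equal $\bar\sigma(s,\cdot)$ on $L_i$ and zero elsewhere. The levels of adjacent vertices differ by at most one, so
$$L_{i+1}=\operatorname{supp}(Ax)\setminus(L_{i-1}\cup L_i),\qquad \bar\sigma(s,v)=(Ax)(v)\quad(v\in L_{i+1}).\tag{1}$$
Thus $S_i$ determines $S_{i+1}$ without a list of visited vertices, as in the breadth-first search (BFS) of Munagala and Ranade [3]. We call a multiplication of $A$ by a vector a *request*.

### 2.3 Earlier Analyses

The cost bound of [1] for MFBC is
$$O\Big(\alpha\frac{dn^2}{m}\sqrt{p/c^3}\,\log p+\beta\Big(\frac{n^2}{\sqrt{cp}}+\frac{n\sqrt m}{p^{2/3}}\Big)\Big).$$
It is stated for $c\le p$. Its proof uses batches of $cm/n$ sources, which also requires $c\le n^2/m$, so we work in that range. There the last term is dominated, and the bound reads
$$O\big((\alpha\, d\log p+\beta M)\,K\sqrt Q\big).\tag{2}$$
We know of no later improvement of (2) for general sparse graphs in this model.

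Several works reduce synchronization in other settings. Path doubling [4] stores all $n^2$ distances. Pontecorvi and Ramachandran [5] pipeline BC in $O(n)$ CONGEST rounds, with per-source data at each vertex. Ullman and Yannakakis [6] and Karczmarz and Sankowski [7] shorten searches with hubs, and Kintali [8] builds on the former for parallel BC. Lifshitz [9] recently obtained all distances with $\tilde O(nm)$ work and polylogarithmic depth. That algorithm keeps an $n\times n$ table and does not count paths.

Greiner and Jacob [10] determine the I/O cost of sparse–dense multiplication over semirings. Our product uses subtraction and lies outside that model. It takes powers of Schönhage's identity [11] in the manner of Coppersmith [12]. Alman and Vassilevska Williams [13] exploit the sparsity of the same identity to save arithmetic in thin products.

## 3 Clusters for Short Traversals

Counting needs hubs that meet *every* long shortest path, and there may be exponentially many such paths. We therefore take the hubs from cluster boundaries. The following is a discrete form of the decomposition of Miller, Peng and Xu [14]. A *boundary vertex* is one with a neighbor in another cluster.

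**Lemma 1.** *For $0<\pi\le1$ there is a random partition of $V$ in which each vertex is a boundary vertex with probability at most $2\pi$. W.h.p., any two vertices of a cluster are at distance at most $(C_0\log n)/\pi$ in $G$, for a constant $C_0$. The partition is found in $O((\log n)/\pi)$ passes over the edges.*

*Proof.* Draw independent integers $\Delta_u\ge0$ with $\Pr[\Delta_u\ge i]=(1-\pi)^i$. Assign $v$ to the $u$ maximizing $\Delta_u-\tau(u,v)$, breaking ties by index. The winner satisfies $\tau(u,v)\le\Delta_u$, and w.h.p. every $\Delta_u$ is at most $(C_0\log n)/(2\pi)$. Forwarding the best offers along the edges that many times finds the winners.

Fix $u$, $v$ and all shifts except $\Delta_u$. Let $i\ge0$ be the least value of $\Delta_u$ for which $u$ wins $v$. If $\Delta_u\ge i+2$, then $u$ also wins every neighbor of $v$. Given $\Delta_u\ge i$, this has probability $(1-\pi)^2\ge1-2\pi$. Sum over $u$. ∎

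**Hubs.** Let $h\le4n$ be a power of two and put $\pi=\min\{1,(C_0\log n)/h\}$. Clusters then have diameter at most $h$ in $G$; for $\pi=1$ they are singletons. Let $H$ be the set of boundary vertices, or any one vertex if there is only one cluster. By Markov's inequality, the best of $O(\log n)$ trials has $|H|=\tilde O(1+n/h)$ w.h.p. Since $G$ is connected, every cluster contains a hub. Let $\hat v$ be the first hub in the cluster of $v$.

Call a shortest path *free* if it has at least one edge and no hub in its interior. Let $\varphi(v,t)$ count the free $v$–$t$ paths. A free path with an interior vertex lies in one cluster. Hence:

- **(H1)** Every free path has at most $h$ edges.
- **(H2)** $\tau(v,\hat v)\le h$, and $\hat w=\hat v$ for every neighbor $w$ of a vertex $v\notin H$.

If we know that $d\le h$, we take $H=\emptyset$ instead. Then (H1) still holds, and (H2) will not be needed.

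**Cover.** Take $O(\log n)$ independent partitions with $\pi=1/4$. W.h.p. every edge lies inside a cluster of one of them. Assigning each edge to the first such partition gives
$$A=\sum_j A_j,\tag{3}$$
where $A_j$ is block diagonal with respect to partition $j$. Each of these *cover clusters* meets only $O(\log n)$ layers of any source. Mehlhorn and Meyer [15] use this property of low-diameter clusters for external-memory BFS.

## 4 Staggered Window Algorithm

For each source $s$, draw an offset $\theta$ uniformly from $\{0,\dots,h-1\}$. Each integer $a\equiv\theta\pmod h$ with $-2h\le a<n$ defines a *window* with levels $a,\dots,a+2h-1$. The window *owns* the last $h$ of these, so every nonempty layer has exactly one owner. If $H=\emptyset$, we keep only the windows with $a\le0$, which own all nonempty layers.

Each window is handled by its own job. The jobs of a source run in lockstep, and each makes $O(1)$ requests per step. Sections 4.1 and 4.2 assume a table of $\tau(s,x)$ and $\bar\sigma(s,x)$ for all $x\in H$. Section 4.3 constructs it.

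### 4.1 Entry: Starting a Traversal Midway

**Intuition:** A path can enter a cluster only at a hub, and the hubs' values are known. We can therefore traverse the clusters near level $a$ without visiting the rest of the graph.

**Formalism:**

**Lemma 2.** *Given the table, $S_a$ can be computed in $O(h)$ steps. The computation passes once through levels between $a-2h-3$ and $a$, holding subsets of $O(1)$ consecutive layers at a time.*

*Proof.* If $a\le0$, the state is trivial. If $0<a<2h+2$, apply (1) starting from $S_0$. Otherwise let
$$U=\{v\notin H:\ |\tau(s,\hat v)-a|\le h+1\}.$$
Membership in $U$ is tested by a table lookup. By (H2):

- $U$ contains every non-hub of $L_{a-1}\cup L_a$;
- every vertex of $U$ has level at least $a-2h-1$;
- every neighbor of a vertex of $U$ lies in $U\cup H$.

Maintain $S_i$ restricted to $U\cup H$. Start at $i=a-2h-2\ge0$, where this restriction contains only hubs. At each step, read the hubs of the next layer from the table. For $v\in U$, rule (1) remains valid on the restricted state, because all neighbors of $v$ are represented. At $i=a$, the restricted state is all of $S_a$. ∎

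### 4.2 Sweep: Accumulating Scores in Little Memory

#### 4.2.1 Demands and Loads

**Intuition:** A window accounts only for the part of each path after its last interior hub. The earlier part becomes a new demand ending at that hub.

**Formalism:** For a *demand* $f:V\times V\to\mathbb R$, define
$$\Lambda_f(v)=\sum_{s,t}f(s,t)\,\sigma(s,t,v),$$
$$g_f(s,v)=\sum_{t:\,v\prec_s t}f(s,t)\,\varphi(v,t),\qquad \mu_f(v)=\sum_{s\ne v}\bar\sigma(s,v)\,g_f(s,v).$$
Demands given on a subset of $V\times V$ are extended by zero. Note that $\lambda=\Lambda_{1/\bar\sigma}$. Splitting a free path after its first edge gives, for $v\in L_i$,
$$g_f(s,v)=\sum_{w\in L_{i+1}}A(v,w)\big(f(s,w)+[w\notin H]\,g_f(s,w)\big).\tag{4}$$

**Lemma 3.**

1. *$\Lambda_f=\mu_f+\Lambda_{f'}$, where $f'$ is $g_f$ restricted to $V\times H$.*
2. *If $f$ is supported on $H\times H$, then $\Lambda_f=\mu_{f^*}$, where*
$$f^*(s,y)=\sum_{t\in H:\,y\preceq_s t}\bar\sigma(y,t)f(s,t)\qquad(s,y\in H).$$

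*Proof.* Let $v\ne s$ and $v\prec_s t$. Classifying shortest $v$–$t$ paths by their last interior hub gives
$$\bar\sigma(v,t)=\varphi(v,t)+\sum_{x\in H:\,v\prec_s x\prec_s t}\bar\sigma(v,x)\,\varphi(x,t).$$
If $t\in H$, classifying them by the first hub after $v$ gives
$$\bar\sigma(v,t)=\sum_{y\in H:\,v\prec_s y\preceq_s t}\varphi(v,y)\,\bar\sigma(y,t).$$
Multiply each identity by $f(s,t)\bar\sigma(s,v)$ and sum over all such $s,t$. ∎

#### 4.2.2 Algorithm and Correctness

**Intuition:** Recurrence (4) needs the layers in reverse order. We regenerate them by the binary checkpointing of Bennett [16] and Griewank [17]. The random offset makes it unlikely that a large layer becomes a long-lived checkpoint.

**Formalism:** Let $f_a(s,t)=f(s,t)$ if window $a$ owns the level of $t$, and let $f_a(s,t)=0$ otherwise. A *sweep* from $s$ runs Algorithm 1 on all its windows.

> **Algorithm 1: Window$(s,a,f)$**
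>
> Compute and store $S_a$ by Lemma 2. Set $e:=0$. Call Reverse$(a,2h)$.
>
> **Reverse$(i,1)$:**
> 1. Let $g$ be $Ae$ restricted to $L_i$.
> 2. For $v\in L_i\setminus\{s\}$, add $\bar\sigma(s,v)g(v)$ to the output $\mu_f(v)$.
> 3. For $x\in L_i\cap H$, add $g(x)$ to the output $g_f(s,x)$.
> 4. Set $e(v):=f_a(s,v)+[v\notin H]\,g(v)$ on $L_i$, and $e:=0$ elsewhere.
>
> **Reverse$(i,\ell)$ for $\ell>1$:**
> 1. Advance a copy of $S_i$ by $\ell/2$ steps and store $S_{i+\ell/2}$.
> 2. Call Reverse$(i+\ell/2,\ell/2)$, then discard $S_{i+\ell/2}$.
> 3. Call Reverse$(i,\ell/2)$.

We also use two simpler searches. A *forward search* enters every window, advances through it by (1), and reports $\tau(s,\cdot)$ and $\bar\sigma(s,\cdot)$ on the owned levels. A *probe* advances $h$ steps from $S_0$ and needs no table. It also computes $\varphi(s,\cdot)$ by a second request per step, whose input is $1$ at $s$ on level $0$ and $[v\notin H]\varphi(s,v)$ on later levels.

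The *footprint* of a search is the number of words its jobs hold, summed over all steps. It includes requests and their results, but excludes the input and output tables. This is the cumulative memory measure of Alwen and Serbinenko [18].

**Lemma 4.** *A sweep from $s$ outputs $g_f(s,x)$ for all $x\in H$, and the contribution of $s$ to $\mu_f$. Each of the three kinds of search has these properties:*

- **(L1)** *It takes $\tilde O(h)$ steps.*
- **(L2)** *Each request is supported in one layer, and each layer supports $O(\log n)$ nonzero requests.*
- **(L3)** *It holds $\tilde O(n)$ words at every step, and its expected footprint is $\tilde O(n)$.*

*Proof.* The leaves of Reverse visit levels $a+2h-1,\dots,a$ in that order. Both $f_a$ and $g_{f_a}$ vanish from level $a+2h$ on. By (4) and downward induction, each leaf therefore computes $g=g_{f_a}(s,\cdot)$ on its layer. By (H1), $g_{f_a}$ vanishes below level $a$. Correctness follows because $f=\sum_af_a$ and $g_f$ is linear in $f$.

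Reverse$(i,\ell)$ takes $O(\ell\log2\ell)$ steps, which gives (L1). Each layer is touched by $O(1)$ jobs. Such a job passes the layer at most once during entry, once per recursion depth, and once at a leaf. This gives (L2). It also shows that advancing states, requests and results contribute $O(n\log n)$ to the footprint.

A job stores $O(\log n)$ states, all on layers it touches, so the search holds $\tilde O(n)$ words at any step. Control information takes $O(\log n)$ words for each of $O(1+n/h)$ jobs during $\tilde O(h)$ steps. It contributes $\tilde O(n)$ to the footprint.

It remains to charge the checkpoints and the vector $e$. Put $\ell_i=\gcd(i-\theta,h)$. For $i\ne a$, the checkpoint $S_i$ is kept only during Reverse$(i,\ell_i)$. The checkpoint $S_a$ is kept during Reverse$(a,2\ell_a)$. For $i\neq a$, the vector $e$ on $L_i$ is kept until Reverse$(i-\ell_i,\ell_i)$ reaches its first leaf, which takes at most $\ell_i$ steps. These items contribute
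$$O(\log n)\sum_i\big(|L_{i-1}|+|L_i|\big)\,\ell_i .$$
Since $\Pr[\ell_i=2^j]\le2^{-j}$, we have $\mathbb E\,\ell_i\le1+\log_2h$. The expected contribution is thus $O(n\log^2n)$.

Forward searches and probes have only advancing states, requests and control information, so the same bounds cover them. ∎

### 4.3 Combined Algorithm

After one sweep from every source, all remaining demands end at hubs. Reversing these paths makes the hubs the sources. A second sweep then leaves only demands between hubs.

> **Algorithm 2: SWBC$(A)$**
>
> 1. Probe from every hub. For $x,y\in H$, set $F(x,y):=(\tau(x,y),\varphi(x,y))$ if $\varphi(x,y)>0$, and $F(x,y):=(\infty,0)$ otherwise.
> 2. Compute the multpath matrix $\prod_{i=0}^{\lceil\log_2n\rceil}(I\oplus F^{2^i})$, giving $(\tau,\bar\sigma)$ on $H\times H$.
> 3. Run a forward search from every hub, giving $(\tau,\bar\sigma)$ on $H\times V$.
> 4. Sweep from every vertex with $f_0=1/\bar\sigma$. Set $f_1(x,s):=g_{f_0}(s,x)$ on $H\times V$.
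> 5. Sweep from every hub with $f_1$. Let $f_2$ be $g_{f_1}$ restricted to $H\times H$.
> 6. Compute $f_2^*$ as defined in Lemma 3.
> 7. Sweep from every hub with $f_2^*$. Return $\mu_{f_0}+\mu_{f_1}+\mu_{f_2^*}$.

The demand $f_0$ is read from the current state and is never stored. Every stored table has $O(n|H|)$ entries.

**Theorem 5.** *If $H$ satisfies (H1) and (H2), or if $H=\emptyset$ and $d\le h$, then Algorithm 2 returns $\lambda$.*

*Proof.* By (H1), the probes determine $F$. The product in line 2 equals $\bigoplus_{j<2^{\lceil\log_2n\rceil+1}}F^j$. Its $(x,y)$ entry describes the shortest concatenations of hub-to-hub free paths from $x$ to $y$. Each concatenation is a walk, and each shortest $x$–$y$ path splits uniquely at its hubs into fewer than $n$ free paths. Thus line 2 is correct.

Line 3 is then correct by Lemma 2. By symmetry, it supplies the table for every source.

Transposing a demand does not change $\Lambda$, since $\sigma(s,t,v)=\sigma(t,s,v)$. Lemma 3 gives
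$$\lambda=\Lambda_{f_0}=\mu_{f_0}+\Lambda_{f_1}=\mu_{f_0}+\mu_{f_1}+\Lambda_{f_2}=\mu_{f_0}+\mu_{f_1}+\mu_{f_2^*}.$$
The sweeps compute these terms by Lemma 4. ∎

## 5 Communication Complexity

We fix the model, analyze one sparse–dense product, and then schedule Algorithm 2 as a sequence of such products.

### 5.1 Cost Model

We use the $\alpha$–$\beta$ model of [1]. A message of $x$ words costs $\alpha+\beta x$, with $\alpha\ge\beta$, and costs are counted along the critical path. A word holds an index, a multiplicity or a score. Arithmetic is exact and is not charged. The edges are initially spread evenly over the processors. We assume
$$1\le c\le\min\{p,\,n^2/m\},\qquad M=cm/p\ge1.\tag{5}$$
Thus $K\ge1$, $1\le Q\le m$, and $p\le n^2$.

A *list operation* is a sort, a segmented prefix sum, or a record-wise map. On $N$ evenly spread records it costs $\tilde O(\alpha+\beta N/p)$. For sorting, run Batcher's network [19] with each comparator replaced by a merge and split of two processors' lists. A constant number of list operations suffice to route records, copy them, sum them by key, or look them up in a table.

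A *round* is any computation with cost $\tilde O(\alpha+\beta M)$ and $\tilde O(M)$ memory per processor. A list operation on $\tilde O(pM)$ records takes one round.

### 5.2 Parallel Sparse–Dense Multiplication

#### 5.2.1 Schemes with Little Fill-In

**Intuition:** Adding two sparse blocks adds their numbers of nonzeros. We therefore track how many products use each block of the sparse operand.

**Formalism:** An *$(r,\chi,u,w)$-scheme* is an identity
$$\sum_{k=1}^r \mathsf a_k(a)\,\mathsf x_k(x)\,\mathsf y_k(y)=\xi^\gamma\sum_{i,j\le u}\ \sum_{l\le w}a_{ij}x_{jl}y_{il}+O(\xi^{\gamma+1}).$$
Here $\mathsf a_k,\mathsf x_k,\mathsf y_k$ are linear forms over $\mathbb Z[\xi]$, and each $a_{ij}$ occurs in at most $\chi$ of the forms $\mathsf a_k$. We require $u\ge2$, $w\le\chi$ and $uw\le r$.

The coefficient of $y_{il}$ tells us how to recover output block $(i,l)$ from the $r$ block products $\mathsf a_k(a)\mathsf x_k(x)$. The *gain* of the scheme is
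$$\Gamma=uw/\sqrt{r\chi}.$$
Classical block multiplication has gain $1$.

**Lemma 6.** *Let $q\ge2$, $1\le j\le N$, and $J=\binom Nj$. There is a scheme with*
$$r=(q^2+1)^N,\quad \chi=J(q^2+1)^{N-j},\quad u=q^j,\quad w=J(q-1)^{2(N-j)}.$$

*Proof.* Take variables $x'_{il},y'_{il}$ for $i,l<q$. Extend them to $q\times q$ arrays as follows. The array $x'$ has zero last row and zero row sums. The array $y'$ has zero last column and zero column sums. Schönhage's identity [11] is
$$\begin{aligned}&\sum_{i,l\le q}(a_0+\xi^2a_{il})(x_l+\xi x'_{il})(y_i+\xi y'_{il})-a_0\Big(\sum_lx_l\Big)\Big(\sum_iy_i\Big)\\&\qquad=\xi^2\Big(\sum_{i,l\le q}a_{il}x_ly_i+a_0\sum_{i,l<q}x'_{il}y'_{il}\Big)+O(\xi^3).\end{aligned}$$
The constant terms cancel, and the linear terms vanish by the zero sums. Each $a_{il}$ occurs in one of the $q^2+1$ products, while $a_0$ occurs in all of them.

Take the $N$th tensor power. Its leading term is a direct sum indexed by subsets $I\subseteq\{1,\dots,N\}$, where $I$ records the factors that use the first summand. Summand $I$ multiplies a square matrix of order $q^{|I|}$ by a matrix with $(q-1)^{2(N-|I|)}$ columns. Each of its $a$-variables occurs in $(q^2+1)^{N-|I|}$ products.

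Set to zero the variables of all summands with $|I|\ne j$. Give the remaining $J$ summands the same left matrix and disjoint groups of columns. This yields the stated parameters. Clearly $w\le\chi$, and the binomial theorem gives $uw\le(q+(q-1)^2)^N\le r$. ∎

#### 5.2.2 Distributed Execution

**Intuition:** We apply the scheme for $D$ levels and finish with classical blocking. To respect the memory limit, we mix breadth-first and depth-first execution, as in communication-avoiding Strassen multiplication [20].

**Formalism:** In the next lemma, $\Phi$ measures the words moved per dense entry and $\Psi$ the rounds per product.

**Lemma 7.** *Fix a scheme. Let $1\le\Psi\le\Phi$, and let the integer $D\ge0$ satisfy*
$$u^D\le n,\qquad (r/\chi)^D\le Q,\qquad \chi^D\le c\Psi,\qquad \sqrt Q/\Gamma^D=O(\Phi).\tag{6}$$
*Let $B$ be $n\times n$ with at most $2m$ nonzeros, and let $X$ have $n$ rows and at most $b=\lceil cm\Psi/(n\Phi)\rceil$ columns. Then $BX$ can be computed in $\tilde O(\Psi)$ rounds.*

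*Proof.* The operands fit in memory, since $nb\le cm+n=O(pM)$. If $\Phi>m/n$, then $b\le\lceil c\Psi\rceil$. In this case, form all scalar products for $\lceil c\rceil$ columns at a time and sum them by key. This takes $O(\Psi)$ rounds.

Assume now that $\Phi\le m/n$. Then $b\ge c\Psi\ge w^D$ and $nb\Phi\le2pM\Psi$. Pad $n$ and $b$ to multiples of $u^D$ and $w^D$, which at most doubles them. Put $n'=n/u^D$ and $b'=b/w^D$.

*The recursion.* Apply the scheme for $D$ levels. This is the $D$th tensor power of its identity, so $BX$ is the coefficient of $\xi^{\gamma D}$ in the result. We compute modulo $\xi^{\gamma D+1}$, using $O(\log n)$ words per entry. We obtain $r^D$ products of an $n'\times n'$ matrix with an $n'\times b'$ matrix. Their left operands have at most $2m\chi^D$ nonzeros in total.

Put $\kappa=\lceil\sqrt{Q(\chi/r)^D}\,\rceil$ and $\eta=\lceil n'/\kappa\rceil$. By (6),
$$r^D\kappa\,n'b'=O\big(nb\sqrt Q/\Gamma^D\big)=O(pM\Psi).\tag{7}$$
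Dividing by $r^D\kappa^2\ge Q\chi^D$ gives
$$n'b'/\kappa=O\big(Mc\Psi/\chi^D\big).\tag{8}$$
Since $b'\ge c\Psi/\chi^D$, it follows that $\eta=O(M)$.

*The leaves.* Cut each left operand into tiles of side $\eta$, and each right operand into strips of $\lceil M/\eta\rceil$ columns. The last tiles and strips may be smaller. A tile–strip product has $O(M)$ dense input and output entries. By (7), these entries number $O(pM\Psi)$ in total.

The left operands of the tile–strip products also have $O(pM\Psi)$ nonzeros in total. If $n'<\kappa$, this holds because each tile is a single entry. Otherwise $\eta\le2n'/\kappa$, and by (8) the number of strips is at most $1+\eta b'/M=O(c\Psi/\chi^D)$. Multiplying by $2m\chi^D$ gives $O(cm\Psi)=O(pM\Psi)$.

Finally, split the nonzeros of each tile–strip product into pieces of $\lceil M\rceil$, the last possibly smaller. Each piece gets a copy of the dense operand. Every extra copy has size $O(M)$ and is charged to a full piece.

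Define the *size* of a subproblem as its number of left nonzeros plus its numbers of dense input and output entries. We have shown that the leaves have size $O(M)$ each and $O(pM\Psi)$ in total.

*The schedule.* Perform all cutting by repeated bisection. The subproblems then form a tree of bounded fan-out and depth $O(\log n)$. No child is larger than its parent, so every node has size at most some $Z=\Theta(pM)$.

Every level of the tree has total size $O(pM\Psi)$. For the first $D$ levels, this follows from $uw\le r$, (7), and $\chi^D\le c\Psi$. For later levels, it holds because bisection never decreases total size.

A *group* is a set of nodes on one level with total size at most $2Z$. Start with the root, and process a group as follows:

1. Route its leaves to processors, $\tilde O(M)$ words to each, and multiply them locally.
2. Construct the children of its other nodes. Their total size is $O(Z)$.
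3. Split the children into groups, all but one of size at least $Z$, and process these one after another.
4. Assemble the parents' results.

Apart from its recursive calls, a group takes $O(1)$ rounds. Each level has at most $O(\Psi)$ more groups than the preceding one, so there are $O(\Psi\log^2n)$ groups. Only one group per level and its children are stored at a time, so memory stays within $\tilde O(M)$ per processor. ∎

### 5.3 Staggering the Sources

**Intuition:** Random starting delays, as in Leighton, Maggs and Rao [21], spread each footprint over $T$ steps. They also spread the requests that touch each cover cluster. Requests from different sources can then share a column, provided they occupy different clusters.

**Formalism:** A *hub product* computes, for all pairs of hubs, a sum or $\oplus$-sum over a third hub. Each summand depends only on table entries indexed by pairs among these three hubs. Lines 2 and 6 of Algorithm 2 consist of $O(\log n)$ hub products.

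**Lemma 8.** *Let $1\le T\le n$ be an integer and $b=\lceil n/T\rceil$. W.h.p., $\lambda$ can be computed in $\tilde O(m+nb)$ total memory by:*

1. *$\tilde O(T)$ products of an $n\times n$ matrix having at most $2m$ nonzeros with an $n\times b$ matrix;*
2. *$\tilde O(T)$ list operations on $\tilde O(m+nb)$ records;*
3. *$O(\log n)$ hub products with $|H|=\tilde O(n/T)$, which are unnecessary if $d\le T$.*

*Proof.* Let $h$ be the least power of two with $h\ge2T$. Run BFS from one vertex for $T$ steps. If it reaches every vertex, as it does when $d\le T$, then $d\le h$ and we take $H=\emptyset$. Otherwise construct the hubs. Construct also the cover (3). By Lemma 1, all this takes $\tilde O(T)$ list operations on the edges. The tables occupy $\tilde O(nb)$ words.

Consider one of the five lines of Algorithm 2 that run searches. Delay each source by an independent uniform number of steps in $\{1,\dots,T\}$. By (L1), the line ends after $\tilde O(T)$ steps.

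We use the following Chernoff bound: a sum of independent variables in $[0,Y]$ with expectation at most $\nu$ is $O(\nu+Y\log n)$ w.h.p. Fix the hubs, the cover, and one step. The sources' offsets and delays are independent.

- By (L3), a source holds $\tilde O(n)$ words at this step. The expected number is at most its expected footprint divided by $T$. All sources together therefore hold $\tilde O(n^2/T+n)=\tilde O(nb)$ words w.h.p.
- A cover cluster meets $O(\log n)$ layers of a source. By (L2), only $O(\log^2n)$ requests of that source ever touch it. Each falls on this step with probability at most $1/T$. Thus $\tilde O(b)$ requests touch the cluster at this step w.h.p.

A union bound covers all steps and clusters.

To serve a step, consider each partition $j$ of the cover. For each of its clusters $C$, number the requests touching $C$. Write the restriction of the $k$th request into rows $C$ of column $k$ of a matrix $X_j$. This matrix has $\tilde O(b)$ columns.

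Since $A_j$ is block diagonal, rows $C$ of column $k$ of $A_jX_j$ are the contribution of that block to that request. By (3), summing these contributions by request and vertex answers all requests. Hence a step needs $\tilde O(1)$ products of width $b$.

The rest of a step consists of copying states, taking set differences, doing lookups, and adding outputs to tables. Fetching the hubs of a given level is a join in which each table entry is wanted by $O(1)$ jobs. All of this takes $\tilde O(1)$ list operations on $\tilde O(nb)$ records. Correctness is Theorem 5. ∎

### 5.4 Parallel Betweenness Centrality

**Theorem 9.** *Let $G$ be a connected, undirected, unweighted graph with $n$ vertices, $m$ edges and diameter $d$. Assume (5), and put $K=n^2/(cm)$ and $Q=p/c$. W.h.p., SWBC computes all BC scores exactly, with $\tilde O(M)$ words per processor and communication cost*
$$\tilde O\big((\alpha+\beta M)\,R\big),$$
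*where $R$ may be chosen as follows.*

**(a)** *In all cases, $R=\big(K+\min\{d,(cK^3)^{1/8}\}\big)\,Q^{4/9}$. In particular, if $c\le(n^2/m)^{5/6}$ or $d\le K$, the cost is*
$$\tilde O\Big(\alpha\cdot\frac{n^2}{cm}\Big(\frac pc\Big)^{4/9}+\beta\cdot\frac{n^2}{c^{4/9}p^{5/9}}\Big).$$

**(b)** *For every fixed $\varepsilon>0$ there is $\delta>0$ such that $R=KQ^\varepsilon$ is achievable whenever $p^{1-\delta}\le c\le(n^2/m)^{4/5}$.*

*Proof.* We will choose a scheme and $D,\Phi,\Psi$ satisfying (6), together with a number $T_0\ge K\Phi/\Psi$. Apply Lemma 8 with $T=\min\{n,\lceil T_0\rceil\}$. Then $\lceil n/T\rceil\le\lceil cm\Psi/(n\Phi)\rceil$, so Lemma 7 applies and every list has $\tilde O(pM)$ records. The sparse–dense products and list operations take $\tilde O(T_0\Psi)$ rounds.

Hub products occur only if $T<d$, and in that case $T\ge T_0$. Cut their tables into blocks of side $\lceil\sqrt M\rceil$ and process $p$ block triples at a time. They take
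$$\tilde O\Big(1+\frac{n^3}{T_0^3\,pM^{3/2}}\Big)=\tilde O\Big(1+\frac{K^{3/2}\sqrt p}{T_0^3}\Big)\tag{9}$$
rounds.

**(a)** Use Lemma 6 with $q=8$, $N=5z$ and $j=4z$. As $z\to\infty$, we have $J^{1/z}\to5^5/4^4$. Also $u^{1/z}=4096$, and
$$\chi^{1/z}\to65\cdot\frac{5^5}{4^4}<794,\qquad (r/\chi)^{1/z}\to\frac{65^4\,4^4}{5^5}<4096^2,$$
$$\Gamma^{1/z}\to\frac{4096\cdot49}{65^3}\sqrt{\frac{5^5}{4^4}}>2.55.$$
Since $2.55^9>4096$ and $2.55^{36/5}>794$, a sufficiently large constant $z$ gives
$$u\le\Gamma^9,\qquad r/\chi\le\Gamma^{18},\qquad \chi\le\Gamma^{36/5}.$$

Put $\Phi=Q^{4/9}$ and $\Psi=Q^{2/5}$. Let $D$ be the largest integer with $\Gamma^D\le Q^{1/18}$. Then
$$u^D\le\sqrt Q\le n,\qquad (r/\chi)^D\le Q,\qquad \chi^D\le\Psi,\qquad \sqrt Q/\Gamma^D\le\Gamma\Phi,$$
so (6) holds.

Let $T_1=K+\min\{d,(cK^3)^{1/8}\}$ and $T_0=T_1Q^{2/45}$. Then $T_0\ge K\Phi/\Psi$ and $T_0\Psi=R$. If the minimum equals $d$, there are no hub products. Otherwise
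$$K^{3/2}\sqrt p=\sqrt{cK^3Q}\le T_1^4\sqrt Q,$$
so (9) is $\tilde O(T_1Q^{11/30})=\tilde O(R)$.

The algorithm need not know $d$. One BFS, stopped after at most $\lceil(cK^3)^{1/8}\rceil$ steps, gives an upper estimate of the minimum within a factor of two. This takes $O(T_1)$ rounds, and using the estimate changes only constants.

Finally, $c\le(n^2/m)^{5/6}$ is equivalent to $c\le K^5$, which gives $T_1\le2K$. So does $d\le K$. The displayed cost follows from $MK=n^2/p$.

**(b)** Choose an integer $q\ge2$ with $q^\varepsilon\ge13$, and use Lemma 6 with $N=q$ and $j=1$. Then $u=q$, $\;q<r/\chi<q+1$, $\;\chi\le q^{3q}$, and
$$\frac r{uw}=\big(1+q^{-2}\big)^q\Big(1+\frac1{q-1}\Big)^{2(q-1)}<\exp(5/2)<13.$$

Put $\delta=1/(3q+1)$, so that $c\ge p^{1-\delta}$ implies $Q^{3q}\le c$. Take $\Psi=1$, $\Phi=Q^\varepsilon$, and the largest $D$ with $(r/\chi)^D\le Q$. Then $u^D\le Q\le\sqrt c\le n$ and $\chi^D\le Q^{3q}\le c$. Moreover,
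$$\frac{\sqrt Q}{\Gamma^D}=\sqrt{Q(\chi/r)^D}\,\Big(\frac r{uw}\Big)^D\le\sqrt{q+1}\;Q^\varepsilon .$$
Thus (6) holds.

Take $T_0=KQ^\varepsilon$. The upper bound on $c$ says that $c\le K^4$. Since $\delta<1/5$, we get $p\le c^{5/4}\le K^5$. Hence (9) is $\tilde O(K)$, and the total is $\tilde O(KQ^\varepsilon)$ rounds. ∎

#### 5.4.1 Comparison to MFBC

Table 2 compares Theorem 9 with (2). Unlike (2), Theorem 9 needs no assumption on how nonzeros are balanced among blocks. It does allow polylogarithmic overhead in both memory and cost.

| Algorithm | Range, besides (5) | Messages | Words |
|---|---|---|---|
| MFBC [1] | all | $dKQ^{1/2}$ | $(n^2/p)\,Q^{1/2}$ |
| Theorem 9(a) | $c\le(n^2/m)^{5/6}$ or $d\le K$ | $KQ^{4/9}$ | $(n^2/p)\,Q^{4/9}$ |
| Theorem 9(b) | $p^{1-\delta}\le c\le(n^2/m)^{4/5}$ | $KQ^{\varepsilon}$ | $(n^2/p)\,Q^{\varepsilon}$ |

*Table 2: Critical-path costs, without polylogarithmic factors.*

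For example, take $m=n^{3/2}$, $d=n^{1/2}$, $p=n$ and $c=1$. The message bound falls from $n^{3/2}$ to $n^{17/18}$, and the word bound from $n^{3/2}$ to $n^{13/9}$.

For nearly dense graphs, treating $A$ as dense and using fast matrix multiplication may be cheaper than Lemma 7. Lemma 8 accepts any product routine.

#### 5.4.2 Discussion on Latency

In the ranges of Table 2, our word and message bounds have ratio $M$. A message holds at most $\tilde O(M)$ words, so this volume cannot be moved in polynomially fewer messages.

Throughout (5), the latency in part (a) is $\tilde O((K+d)Q^{4/9})$, against $\tilde O(dKQ^{1/2})$ in (2). However, when both $c>(n^2/m)^{5/6}$ and $d>K$, the additive term also enters our bandwidth. In that range MFBC may move fewer words.

#### 5.4.3 Discussion on Precision

The savings do not come from packing many values into a word. Let $\sigma_{\max}$ be the largest multiplicity, and replace $f_0$ by $\lfloor2^B/\bar\sigma\rfloor$. The output is a nonnegative combination of these demands. After scaling by $2^{-B}$, it therefore has relative error at most $\sigma_{\max}2^{-B}$.

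All other arithmetic on multiplicities and scores is division-free over the integers. It can be done modulo any integer exceeding both $\sigma_{\max}$ and $n^22^B$. Words of $O(\log(n\sigma_{\max}))$ bits thus suffice for inverse-polynomial relative error.

#### 5.4.4 Discussion on Weighted and Directed Graphs

Like the cost theorem of [1], Theorem 9 does not cover weighted graphs. Rule (1) needs every edge to join equal or consecutive levels. The decomposition and the transposition of demands also use symmetric distances, so we make no claim for directed graphs.

## 6 Conclusion

On connected, undirected, unweighted graphs, the traversals of Brandes' algorithm can be cut into windows with small cumulative memory and packed into dense operands. For $c\le(n^2/m)^{5/6}$, this removes the diameter from the MFBC bound and lowers the exponent of $p/c$ from $1/2$ to $4/9$ in both cost terms. The result is asymptotic: the schemes have large constants, we do not claim work optimality, and we have not implemented the algorithm. It remains open whether the additive term for larger $c$ can be removed, and whether similar bounds hold with edge weights.
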